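# Minimax Risk Bounds for Piecewise Affine Convex Models: A Phase Transition at Dimension Three

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the minimax risk of estimating a convex function with $k$ affine pieces on $\mathbb R^d$, up to constants that depend on neither $k$ nor the sample size $n$. For regression on a cubic lattice and all $2\le k\le n$, the rate is $k\log\log(16n/k)$ when $d\le2$ and $k\log\min\{k+\log n,\,en/k\}$ when $d\ge3$. Thus convexity reduces the cost of locating each piece to an iterated logarithm, uniformly in $k$, exactly in dimensions one and two. A similar formula holds on general convex domains, and least squares attains it. The same transition occurs for log-concave densities with $k$ pieces and unknown polyhedral support. For $k$ up to a power of $n$, their minimax squared Hellinger risk is of order $(k/n)\log\log n$ when $d\le2$ and $(k/n)\log(k\log n)$ when $d\ge3$. These results answer a question of Gao, Han and Zhang for both of the classes that they named.

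**Keywords:** Max-affine regression; log-concave density estimation; minimax rates; iterated logarithm; local entropy; convex polytopes.

## 1 Introduction

Let $\mathcal F_k$ be the set of functions on $\mathbb R^d$ that are maxima of at most $k$ affine functions. We study two models built from this set:

1. regression with mean function in $\mathcal F_k$;
2. density estimation when the negative log-density is such a function on a polyhedral support.

Gao, Han and Zhang [2020] showed that a nondecreasing sequence with $k$ constant pieces can be estimated with risk $k\log\log(16n/k)$. Without monotonicity, the rate for $k\ge3$ is $k\log(en/k)$. The first version of their paper asks whether the known bounds for multivariate convex regression and for log-concave densities can be improved as well.

The strength of their theorem is its uniformity in $k$: the shape constraint makes every piece cheap to locate, however many there are. We show that convexity has this effect if and only if $d\le2$, and we find the rate that takes over in higher dimensions.

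### 1.1 Convex regression model: upper and minimax lower bounds

Fix $\kappa>0$, and let $\Omega$ be a convex body with
$$[-\kappa,\kappa]^d\subset\Omega\subset[-1,1]^d.\tag{1}$$
For $N\ge1/\kappa$, the design is $P=N\Omega\cap\mathbb Z^d$. Put $n=|P|\asymp N^d$, and let $v$ be the number of vertices of the convex hull of $P$. We observe $Y\sim\mathcal N(\theta^*,\sigma^2I_n)$, and the parameter space is
$$\Theta_k=\{(f(x))_{x\in P}:f\in\mathcal F_k\}.$$
Define $M(1)=1$ and, for $2\le k\le n$,
$$M(k)=\begin{cases}k\log\{\log(16n/k)+v/k\},&d\le2,\\ k\log\min\{k+v+\log n,\ en/k\},&d\ge3.\end{cases}$$
Our first main result is that, for all $1\le k\le n$,
$$\inf_{\hat\theta}\sup_{\theta^*\in\Theta_k}\mathbb E\|\hat\theta-\theta^*\|^2\asymp\sigma^2M(k),\tag{2}$$
with constants depending only on $d$ and $\kappa$.

A cube has $v=2^d$, and a ball has $v\asymp n^{(d-1)/(d+1)}$ [Bárány and Larman, 1998]. For $k\ge2$, this gives the following orders.

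| Domain | Range of $k$ | Order of $M(k)$ |
|---|---|---|
| interval or square | all | $k\log\log(16n/k)$ |
| disc | all | $k\log\{\log(16n/k)+n^{1/3}/k\}$ |
| cube, $d\ge3$ | $k\le\log n$ | $k\log\log n$ |
| cube, $d\ge3$ | $\log n\le k\le\sqrt n$ | $k\log k$ |
| cube, $d\ge3$ | $k\ge\sqrt n$ | $k\log(en/k)$ |
| ball, $d\ge3$ | all | $k\log(en/k)$ |

Three lines of earlier work are closest to (2).

(i) Shen, Han and Han [2022] obtained the rate $k\log\log(16n/k)$ for convex linear splines in one variable. The case $d=1$ of (2) is essentially their result. Their argument uses the ordering of the knots.

(ii) For $d\ge2$, Han and Wellner [2016] constructed estimators whose normalized risk at a polyhedral function is of order $(\log n)/n$. On smooth domains, they proved the lower bound $k(\log n)/n$ for $n$ large in terms of $k$. Kur et al. [2024] showed that the unrestricted convex least squares estimator on a lattice adapts to piecewise affine functions up to powers of $\log n$ when $d\le4$, and loses a power of $n$ when $d\ge5$. These results do not determine the logarithmic factor on a polytope or its dependence on $k$.

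(iii) Unions of $k$ halfspaces have VC dimension $O(k)$ in $\mathbb R^3$ [Dobkin and Gunopulos, 1995] and of order $k\log k$ in $\mathbb R^4$ [Csikós et al., 2019]. We use the first fact. The second is proved on specially placed points, so our lower bound for regular designs needs a different construction.

### 1.2 Log-concave density model: upper and minimax lower bounds

Let $\mathcal L_k$ consist of the probability densities $e^{-f}1_K$ on $\mathbb R^d$, where $f\in\mathcal F_{k_1}$, the set $K$ is an intersection of $k_2\ge0$ closed halfspaces, and $k_1+k_2\le k$. Write $h^2(p,q)=\int(\sqrt p-\sqrt q)^2$. For $n\ge16$, put
$$M^\circ(k)=\begin{cases}k\log\log n,&d\le2,\\k\log(k\log n),&d\ge3.\end{cases}$$
Our second main result concerns $n$ independent observations from $p$. For fixed $\gamma<d/(d+4)$ and large $n$,
$$\inf_{\hat p}\sup_{p\in\mathcal L_k}\mathbb E\,h^2(\hat p,p)\asymp\frac{M^\circ(k)}n,\qquad d+3\le k\le n^\gamma.\tag{3}$$
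The support, location and scale are all unknown and unrestricted.

The known bounds for the log-concave maximum likelihood estimator on $\mathcal L_k$ are $(k/n)\log^{5/4}n$ for $d=1$ [Kim et al., 2018], and $(k/n)\log^{9/2}n$ and $(k^2/n)\log^8n$ for $d=2$ and $d=3$ [Feng et al., 2021]. To our knowledge, (3) is new even for $d=1$ and fixed $k$.

### 1.3 Notation

Write $[m]=\{1,\dots,m\}$ and $x_+=\max(x,0)$. The norm $\|\cdot\|$ is Euclidean for vectors and $L_2$ for functions. A set is $\delta$-separated if distinct elements are more than $\delta$ apart.

The positive constants $c,C$ may change between occurrences. They depend only on $d$ and $\kappa$, unless a theorem lists other dependencies. Throughout,
$$G=1\ \text{ if }d\le2,\qquad G=k\ \text{ if }d\ge3.$$
For Dudley's entropy bound, Gaussian concentration and Fano's lemma, see Massart [2007]. For elementary facts on polytopes, see Ziegler [1995].

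### 1.4 Paper organization

Sections 2 and 3 state the two halves of (2). Section 4 treats random designs and densities, and Section 5 treats unknown $k$. The proofs are in Section 6.

## 2 Risk bounds

The set $\Theta_k$ is a finite union of polyhedral cones. Hence a least squares estimator $\hat\theta_k\in\arg\min_{\theta\in\Theta_k}\|Y-\theta\|^2$ exists.

**Theorem 2.1.** For every $\theta^*\in\mathbb R^n$ and $k\in[n]$,
$$\mathbb E\|\hat\theta_k-\theta^*\|^2\le3\inf_{\theta\in\Theta_k}\|\theta-\theta^*\|^2+C\sigma^2M(k).$$

The theorem follows from a bound on local packings.

**Proposition 2.1.** For every $\theta\in\Theta_k$ and $r>0$, an $r/2$-separated subset of $\{\theta'\in\Theta_k:\|\theta'-\theta\|\le r\}$ has at most $e^{CM(k)}$ elements.

It is classical to bound the local complexity of a VC class through its local envelope; see Giné and Koltchinskii [2006] and, for shape constraints, Han and Wellner [2018]. A single envelope is too large here. It must allow the whole error to fall in any one of $k$ cells, which costs $\log k$ per piece in every dimension. The next lemma lets each function choose its envelope from a mixture.

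**Lemma 2.1.** Let $\mu$ be a $\sigma$-finite measure on $\mathbb R^d$, and let $\Phi:\mathbb R\to\mathbb R$ be continuous and strictly monotone. Let $\mathcal U\subset\{\Phi\circ f:f\in\mathcal F_k\}$ be $\delta$-separated in $L_2(\mu)$. Fix a function $g^*$, a number $\Gamma\ge1$, and functions $\psi_1,\dots,\psi_T\ge0$ with $\int\psi_j\,d\mu\le1$. Suppose that each $g\in\mathcal U$ has coefficients $b_j(g)\ge0$ such that
$$(g-g^*)^2\le\sum_{j=1}^Tb_j(g)\psi_j\quad\mu\text{-a.e.},\qquad\sum_{j=1}^Tb_j(g)\le\Gamma\delta^2.$$
Then
$$\log|\mathcal U|\le Ck\log\{eG\Gamma(1+T/k)\}.$$

On a square, we can take $\Gamma$ and $T/k$ to be powers of $\log(en/k)$. This is the source of the iterated logarithm.

## 3 Minimax lower bounds

**Theorem 3.1.** For every $k\in[n]$,
$$\inf_{\hat\theta}\sup_{\theta^*\in\Theta_k}\mathbb E\|\hat\theta-\theta^*\|^2\ge c\sigma^2M(k).$$

**Corollary 3.1.** The minimax rate of $\Theta_k$ is given by (2), and $\hat\theta_k$ attains it.

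**Remark 3.1.** One additional affine piece can cut off a vertex of the epigraph and leave the rest of the function unchanged. In two variables, a function with $k$ pieces has $O(k)$ vertices by Euler's formula. In three variables it can have order $k^2$ vertices. Choosing $k$ of these to cut off carries order $k\log k$ bits. This explains the transition.

## 4 Extension to random designs and log-concave densities

Let $\Omega$ be a fixed polytope satisfying (1). Suppose that $Y_i=f(X_i)+Z_i$ for $i\in[n]$, where the $X_i$ are uniform on $\Omega$, the $Z_i$ are $\mathcal N(0,\sigma^2)$, and all are independent. Let $\mathcal B_k=\{f\in\mathcal F_k:|f|\le1\text{ on }\Omega\}$. Fix $0<\gamma<d/(d+4)$.

**Theorem 4.1.** For $n\ge16$, there is an estimator $\hat f$ such that, for all $k$,
$$\sup_{f\in\mathcal B_k}\mathbb E\int_\Omega(\hat f-f)^2\le CM^\circ(k)/n.$$
If $n\ge C$ and $2\le k\le n^\gamma$, every estimator has maximum risk at least $cM^\circ(k)/n$. The constants depend only on $d,\Omega,\sigma,\gamma$.

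The threshold $d/(d+4)$ cannot be raised, because all bounded convex functions on $\Omega$ can be estimated at the rate $n^{-4/(d+4)}$ [Han and Wellner, 2016].

**Theorem 4.2.** For $n\ge16$, there is an estimator $\hat p$ such that, for all $k\ge d+1$,
$$\sup_{p\in\mathcal L_k}\mathbb E\,h^2(\hat p,p)\le CM^\circ(k)/n.$$
If $n\ge C$ and $d+3\le k\le n^\gamma$, every estimator has maximum risk at least $cM^\circ(k)/n$. The constants depend only on $d,\gamma$.

The density problem has an extra difficulty. A density close to $p^*$ in Hellinger distance can exceed $p^*$ by an arbitrarily large factor near a steep facet. We control this region by applying convexity to the gauge functions of the level sets.

## 5 Adaptive estimation

The estimators in Section 4 do not depend on $k$. In the lattice model with known $\sigma$, define
$$\hat k\in\arg\min_{k\in[n]}\{\|Y-\hat\theta_k\|^2+\tau\sigma^2M(k)\},\qquad\tilde\theta=\hat\theta_{\hat k}.$$

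**Proposition 5.1.** If $\tau=\tau(d,\kappa)$ is large enough, then for every $\theta^*\in\mathbb R^n$,
$$\mathbb E\|\tilde\theta-\theta^*\|^2\le\min_{k\in[n]}\Big\{3\inf_{\theta\in\Theta_k}\|\theta-\theta^*\|^2+C\sigma^2M(k)\Big\}.$$

We do not claim that these estimators can be computed in polynomial time when $k$ grows.

## 6 Proofs

### 6.1 Proofs of upper bounds

All envelopes below come from a reflection argument that Hayes and Larman [1983] used to count vertices of integer hulls.

Consider a bounded convex set defined by affine inequalities $\lambda_i\ge0$ or $\lambda_i>0$. Let $Q$ be either this set with Lebesgue measure $\mu$, or its lattice points with counting measure $\mu$. Put two points of $Q$ in the same *class* if, for every $i$, their values of $\lambda_i$ lie in the same one of the sets $\{0\}$ and $[2^j,2^{j+1})$, $j\in\mathbb Z$.

If $x,y$ are in the same class, then $2x-y$ and $2y-x$ belong to $Q$. Every function $g$ that is convex on the convex set therefore satisfies
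$$2g(y)-g(2y-x)\le g(x)\le\tfrac12\{g(y)+g(2x-y)\}.\tag{4}$$
Let $A$ be a subset of a class, let $x\in A$, and let $w\ge0$. A change of variables gives
$$\int_Aw(y)\,d\mu(y),\quad\int_Aw(2x-y)\,d\mu(y),\quad\int_Aw(2y-x)\,d\mu(y)\ \le\ \int_Qw\,d\mu.\tag{5}$$
Averaging (4) over $y\in A$ and using Cauchy–Schwarz, we get
$$g(x)^2\le\frac9{\mu(A)}\int_Qg^2\,d\mu,\qquad x\in A.\tag{6}$$
Null classes are ignored throughout. The next two lemmas are proved in Section 6.3.

**Lemma 6.1.** Let $H\subset\mathbb R^d$ be a full-dimensional polytope with $v$ vertices, and let $f\in\mathcal F_k$. There is a triangulation of $H$ on whose simplices $f$ is affine. Its total number of faces is at most $C(k+v)$ for $d\le2$, and at most $(k+v)^C$ in general.

**Lemma 6.2.** Let $Q\subset P$ be the nonempty set of lattice points satisfying a list of at most $2d+3$ affine inequalities. Then $Q$ has at most $C\log^Cn$ classes. If $d\le2$, it has at most $C\log^C(e|Q|)$ classes.

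**Proof of Proposition 2.1.** In a linear space of dimension $D$, an $r/2$-separated subset of a ball of radius $r$ has at most $5^D$ points. This settles $k=1$, so let $k\ge2$.

Let $f^*\in\mathcal F_k$ represent $\theta$. Apply Lemma 6.1 to $f^*$ and the convex hull of $P$. The relative interiors of the faces partition $P$ into sets $Q$, each described by at most $2d+1$ inequalities.

If $d\le2$, refine this partition. Order the points of each $Q$ by a generic linear function, and cut them into consecutive runs of $\lceil n/k\rceil$ points, the last run possibly shorter. This adds two inequalities per set and at most $k$ sets.

Let $L$ be the largest number of classes in a set $Q$. For $f\in\mathcal F_k$, the difference $u=f-f^*$ is convex on every face. By (6),
$$u^2\le\sum_Q\ \sum_{A\text{ a class of }Q}\Big(9\sum_{x\in Q}u(x)^2\Big)\frac{1_A}{|A|}\qquad\text{on }P.$$
The coefficients sum to at most $9L\|u\|^2$. Thus Lemma 2.1 applies with $\delta=r/2$ and $\Gamma=36L$.

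For $d\le2$, we have $L\le C\log^C(en/k)$ and $T\le C(k+v)L$. The lemma gives the bound $CM(k)$ on the logarithm of the packing number. For $d\ge3$, we have $L\le C\log^Cn$ and $T\le(k+v)^CL$, which gives $Ck\log(k+v+\log n)$.

It remains to prove the bound $Ck\log(en/k)$. We identify a partition by the sums over its cells, an idea found in Barnes et al. [1992].

Given $f=\max_j\ell_j$, assign each point of $P$ to the smallest index that attains the maximum. Subtracting $j\eta$ from $\ell_j$, for small $\eta>0$, makes the assigned index the unique maximizer. Keep these perturbed functions, and relabel the nonempty cells as $A_1,\dots,A_m$, where $m\le k$.

Suppose that another partition $(A_j')$ has the same sizes $t_j=|A_j|$ and the same sums $s_j=\sum_{x\in A_j}x$. Then
$$\sum_j\sum_{x\in A_j'}\ell_j(x)=\sum_j\sum_{x\in A_j}\ell_j(x)=\sum_{x\in P}\max_j\ell_j(x).$$
Uniqueness of the maximizers forces $A_j'=A_j$. So it is enough to count the possible lists $(t_j,s_j)$, up to order.

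Write $s_j=t_jz_j+e_j$, with $z_j\in\mathbb Z^d\cap[-N,N]^d$ and $e_j\in\{0,\dots,t_j-1\}^d$. Order the cells so that the $z_j$ are lexicographically nondecreasing. There are at most $(Cn/m)^m$ choices of $(z_j)$, at most $\binom nm$ choices of $(t_j)$, and then at most $\prod_jt_j^d\le(n/m)^{dm}$ choices of $(e_j)$.

Summing over $m\le k$ gives at most $e^{Ck\log(en/k)}$ partitions. For each one, the vectors that are affine on every cell form a linear space of dimension at most $(d+1)k$. These spaces cover $\Theta_k$, and the volume bound in each of them finishes the proof. ∎

**Proof of Theorem 2.1 and Proposition 5.1.** Put $Z=Y-\theta^*$ and fix $\theta\in\Theta_k$. For $j\ge k$, let
$$W_j=\sup_{\theta'\in\Theta_j}\{2\langle Z,\theta'-\theta\rangle-\tfrac14\|\theta'-\theta\|^2\}.$$
Iterating Proposition 2.1 covers the ball of radius $r$ about $\theta$ in $\Theta_j$ by $e^{CiM(j)}$ balls of radius $2^{-i}r$. Let $S(r)$ be the supremum of $\langle Z,\theta'-\theta\rangle$ over that ball. Dudley's bound gives $\mathbb ES(r)\le C\sigma r\sqrt{M(j)}$.

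For $t\ge0$, put $r_i=2^iC'\sigma\sqrt{M(j)+t}$, with $C'$ large. Gaussian concentration gives
$$\mathbb P\{S(r_i)>r_i^2/32\}\le e^{-4^i(1+t)},\qquad i\ge0.$$
Outside these events, the expression defining $W_j$ is nonpositive when $\|\theta'-\theta\|>r_0$, and is at most $r_0^2/16$ otherwise. Hence, for a constant $C_1$,
$$\mathbb P\{W_j>C_1\sigma^2(M(j)+t)\}\le e^{-t}.\tag{7}$$

The definition of $\hat\theta_k$ gives
$$\|\hat\theta_k-\theta^*\|^2\le\|\theta-\theta^*\|^2+\tfrac14\|\hat\theta_k-\theta\|^2+W_k.$$
Therefore $\|\hat\theta_k-\theta^*\|^2\le3\|\theta-\theta^*\|^2+2W_k$, and (7) proves the theorem.

Since $M(j)\ge j$, (7) also shows that $\xi=\max_{j\ge k}(W_j-2C_1\sigma^2M(j))_+$ has mean at most $C\sigma^2$. Take $\tau\ge2C_1$, and repeat the last step with $W_{\max(k,\hat k)}$ and the penalized criterion. This gives
$$\|\tilde\theta-\theta^*\|^2\le3\|\theta-\theta^*\|^2+2\xi+4\tau\sigma^2M(k),$$
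which proves the proposition. ∎

For Section 4 we use the following form of the model selection theorem of Birgé [2006].

**Lemma 6.3.** Let $\mathcal P_k$, $k\ge1$, be sets of distributions, and let $D_k\ge k$. Suppose that, for all $r\ge1/n$, every $r/2$-separated subset of a Hellinger ball of radius $r$ in $\mathcal P_k$ has at most $e^{D_k}$ elements. Then one estimator, based on $n$ independent observations and taking values in $\bigcup_k\mathcal P_k$, has squared Hellinger risk at most $CD_k/n$ on $\mathcal P_k$ for every $k$.

To obtain this form, take a maximal $\eta_k$-separated subset of $\mathcal P_k$, where $\eta_k^2$ is a large multiple of $D_k/n$. By iteration, a ball of radius $x\eta_k$, $x\ge2$, contains at most $e^{CD_k\log x}$ of its points. This implies Birgé's dimension condition.

Put $\Lambda=G\log n$, so that $M^\circ(k)=k\log\Lambda$. Fix the center of a ball and its radius $r\ge1/n$. Consider a family of functions $w$ indexed by the members of the ball. Call it *tame* if
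$$w\le\sum_{j=1}^Tb_j\psi_j\ \text{ a.e.},\qquad T\le Ck\Lambda^C,\qquad\sum_jb_j\le C\Lambda^Cr^2.$$
Here $b_j\ge0$ may depend on the member, while the functions $\psi_j\ge0$ are fixed and have integral at most one.

A sum of $C\Lambda^C$ tame families, with uniform constants, is tame. So is any fixed nonnegative function with integral at most $C\Lambda^Cn^{-2}$. If the squared differences from the center are tame, then Lemma 2.1 bounds the size of any $cr$-separated subset of the ball by $e^{CM^\circ(k)}$.

On a simplex $\Delta$, define classes using the barycentric coordinates. Its *rim* is the set where one of these coordinates is below $n^{-2}$. The rim has relative volume at most $Cn^{-2}$, and the rest of $\Delta$ meets at most $(C\log n)^{d+1}$ classes.

**Proof of Theorem 4.1: upper bound.** On functions bounded by one, the Hellinger distance between the laws of $(X_1,Y_1)$ is equivalent to the $L_2(\Omega)$ distance. Fix a center $f^*\in\mathcal B_k$, and triangulate $\Omega$ by Lemma 6.1. Off the rims, $(f-f^*)^2$ is tame by (6). On the rims it is at most $4$, and is tame there too. Lemma 6.3 applies with $D_k=CM^\circ(k)$. ∎

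**Proof of Theorem 4.2: upper bound.**

*Step 1: Reductions.* It is enough to treat densities $e^{-f}$ with $f\in\mathcal F_k$. Indeed, let $p=e^{-f}1_K$ with $K=\bigcap_i\{\lambda_i\le0\}$, and let $f\ge-m$ on $K$. The function
$$f_t=\max\{f,\ t\lambda_1-m,\dots,t\lambda_{k_2}-m\},\qquad t\ge1,$$
has at most $k$ pieces. It is coercive, because a direction of recession would contradict the integrability of $p$. Also $e^{-f_t}\downarrow p$. Thus $p$ is an $L_1$ limit of densities of the stated kind, and the risk of a fixed estimator is continuous under such limits.

Every isotropic log-concave density is at most $Ce^{-c\|x\|}$ everywhere, and at least $c$ on $\{\|x\|\le1/9\}$ [Lovász and Vempala, 2007; Kim and Samworth, 2016]. In particular, its fourth moments are bounded.

Standardize the second half of the data by the sample mean and covariance of the first half. By affine invariance and Chebyshev's inequality, with probability at least $1-C/n$, the standardized density $e^{-f}$ satisfies
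$$f(x)\ge\|x\|_\infty/C_0-C_0\ \text{ for all }x,\qquad f(x)\le C_0\ \text{ for }\|x\|_\infty\le1/C_0.\tag{8}$$
Here $C_0$ is an integer depending only on $d$. The loss is bounded and affine invariant. It therefore suffices to verify Lemma 6.3, with $D_k=CM^\circ(k)$, for the densities satisfying (8).

Fix such a density $p^*=e^{-f^*}$. Let $p=e^{-f}$ range over the others for which $u=\sqrt p-\sqrt{p^*}$ has norm at most $r$. We show that $u^2$ is tame. Lemma 2.1, with $\Phi(t)=e^{-t/2}$, then completes the proof.

By (8), $u^2\le e^{C_0-\|x\|_\infty/C_0}$. We may therefore restrict attention to the cube $[-R,R]^d$, where $R=C\log n$. Within it, we may ignore fixed sets of volume at most $C\Lambda^Cn^{-2}$ and all points where $u^2\le Cn^{-2}$. Put $a=2C_0+4$.

*Step 2: The region $f^*\le f+a$.* Here $u^2\le e^ap^*$, so only points with $f^*\le2\log n$ matter. Triangulate the cube so that $f^*$ is affine on each simplex. Remove the rims, and split each class according to $\lfloor f^*\rfloor$. Each simplex $\Delta$ contains at most $(C\log n)^{d+2}$ relevant sets $A$.

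The function $g=f-f^*$ is convex on $\Delta$. With $\chi(t)=\min(t^2,1)$, we have
$$u^2=p^*(e^{-g/2}-1)^2\ge cp^*\chi(g)\ \text{ everywhere},\qquad u^2\le Cp^*\chi(g)\ \text{ where }g\ge-a.$$
For $x,y\in A$, (4) gives
$$\chi(g(x))\le9\{\chi(g(y))+\chi(g(2x-y))+\chi(g(2y-x))\}.$$
The values of $p^*$ at the three points on the right are within a factor $e^2$ of $p^*(x)$. Averaging over $y\in A$ and using (5), we obtain
$$u(x)^21\{g(x)\ge-a\}\le\frac C{\mu(A)}\int_\Delta u^2,\qquad x\in A.$$
This part of $u^2$ is tame.

*Step 3: The region $f^*>f+a$.* Here $u^2\le p$, so only points with $f\le2\log n$ matter. Write $K_s=\{f\le s\}$ and $K_s^*=\{f^*\le s\}$.

At such a point $x$, let $t=\lceil f(x)\rceil+2C_0+1$. Then $C_0+1\le t\le C\log n$, $p(x)\le Ce^{-t}$, and $x\in K_t\setminus K^*_{t+2}$. It is enough to prove, for each integer $t$ in this range, that
$$e^{-t}1_{K_t\setminus K^*_{t+2}}\quad\text{is tame on the cube.}\tag{9}$$

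Let $\mathbb S$ be the boundary of $[-1,1]^d$ with surface measure. In the coordinates $x=\rho z$, $z\in\mathbb S$, we have $dx=\rho^{d-1}d\rho\,dz$. For $d=1$, each of the two points of $\mathbb S$ has mass one and is its own simplex and class.

For $s\ge t$, let $\gamma_s(z)=\inf\{b>0:z\in bK_s\}$ be the gauge of $K_s$, and define $\gamma_s^*$ likewise. These functions are convex in $z$ and nonincreasing in $s$. By (8), they take values in $(0,C_0]$ on $\mathbb S$. Each is a maximum of at most $k$ linear functions.

Choose an integer $q\asymp\log n$ with $3C_0(3/4)^{q-1}\le n^{-2}$. Define $\alpha_j=\gamma^*_{t+2j/q}$ for $0\le j\le q$. For $j\in[q]$, define
$$\beta_j=\gamma_{t+(2j-1)/q},\qquad e_j=(\alpha_j-\beta_j)_++(\beta_j-\alpha_{j-1})_+.$$
Let $s=t+(2j-1)/q$. On both $K_s\setminus K^*_{s+1/q}$ and $K^*_{s-1/q}\setminus K_s$, we have $u^2\ge ce^{-t}q^{-2}$. The volume of the first set is
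$$\frac1d\int_{\mathbb S}(\beta_j^{-d}-\alpha_j^{-d})_+\ge c\int_{\mathbb S}(\alpha_j-\beta_j)_+,$$
and the second is treated in the same way. Hence
$$e^{-t}\int_{\mathbb S}e_j\le Cq^2r^2.\tag{10}$$

For each $j$, triangulate the facets of $\mathbb S$ so that $\alpha_{j-1}$ and $\alpha_j$ are affine on every simplex. When $d=2$, this takes at most $2k$ segments per side. When $d\ge3$, apply Lemma 6.1 to $\alpha_{j-1}+\alpha_j$, which has at most $k^2$ pieces; where a sum of convex functions is affine, so is each summand. In all cases there are at most $Ck\Lambda^C$ simplices. We may ignore the cones over their rims.

Let $z,y$ lie in a class $A$ of one such simplex $\Delta$, and put $z'=2y-z$. By (4),
$$\beta_j(z)\ge2\beta_j(y)-\beta_j(z')\ge\alpha_j(z)-(\alpha_{j-1}-\alpha_j)(z')-2e_j(y)-e_j(z').$$
Each barycentric coordinate of $z'$ is at most three times that of $z$. Since $\alpha_{j-1}-\alpha_j$ is affine and nonnegative on $\Delta$, its value at $z'$ is at most three times its value at $z$. Averaging over $y\in A$ gives
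$$\gamma_t(z)\ge\beta_j(z)\ge4\alpha_j(z)-3\alpha_{j-1}(z)-E_j(z),\qquad E_j(z)=\frac3{\mu(A)}\int_\Delta e_j.\tag{11}$$

We now choose $j$ according to $z$. Put $D_j=\alpha_j(z)-\alpha_q(z)\in[0,C_0]$. Either $4D_j\ge3D_{j-1}$ for some $1\le j<q$, or else $3D_{q-1}\le n^{-2}$ by the choice of $q$. In both cases, some $j\in[q]$ satisfies $4D_j-3D_{j-1}\ge-n^{-2}$. So (11) yields
$$\alpha_q(z)-\gamma_t(z)\le E(z):=n^{-2}+\sum_{j=1}^qE_j(z).\tag{12}$$

For $x=\rho z$, let $\omega(x)=\alpha_q(z)-1/\rho$, and define
$$H(x)=\frac{1\{\omega(x)>0,\ \rho\le R\}}{\omega(x)+n^{-2}}.$$
This function does not depend on $p$. If a remaining point $x$ of the cube lies in $K_t\setminus K^*_{t+2}$, then $\gamma_t(z)\le1/\rho<\alpha_q(z)$. By (12), $0<\omega(x)\le E(z)$. Therefore
$$e^{-t}1_{K_t\setminus K^*_{t+2}}(x)\le2e^{-t}E(z)H(x).$$

By (10), $e^{-t}E$ is a nonnegative combination of at most $Ck\Lambda^C$ fixed probability densities on $\mathbb S$, with total weight at most $C\Lambda^Cr^2$. Finally, $d\omega=\rho^{-2}d\rho$ along each ray, so
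$$\int_0^\infty H(\rho z)\rho^{d-1}\,d\rho\le R^{d+1}\log(1+C_0n^2)\le C\Lambda^C.$$
Multiplying those densities by $H$ and dividing by this bound gives the functions $\psi_j$ required for (9). ∎

### 6.2 Proofs of lower bounds

Let $m\ge2$. A *$(B,m,\epsilon)$-family* in $L_2(\mu)$ is a collection of functions $f_\omega\in\mathcal F_k$, $\omega\in[m]^B$, such that
$$f_\omega=f_0+\sum_{b=1}^Bu_{b,\omega_b}\quad\mu\text{-a.e.}$$
We require that $\|u_{b,i}\|=\epsilon$, that $\langle u_{b,i},u_{b,j}\rangle\le\epsilon^2/2$ for $i\ne j$, and that $u_{b,i}u_{b',j}=0$ a.e. for $b\ne b'$.

The Gilbert–Varshamov bound gives at least $e^{cB\log m}$ words that differ pairwise in at least $B/4$ places. For distinct such words,
$$B\epsilon^2/4\le\|f_\omega-f_{\omega'}\|^2\le4B\epsilon^2.$$
Suppose that the Kullback–Leibler divergences in the experiment are at most $\nu\|f_\omega-f_{\omega'}\|^2$. Fano's lemma, or the two-point bound if there are fewer than four words, gives
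$$\text{minimax risk}\ \ge cB\epsilon^2\qquad\text{whenever }\nu\epsilon^2\le c\log m.\tag{13}$$

**Lemma 6.4.** Let $\Omega$ satisfy (1). Let $\mu$ either put mass $N^{-d}$ at each point of $\Omega\cap N^{-1}\mathbb Z^d$, or be Lebesgue measure on $\Omega$, in which case set $N=\infty$. Suppose that $k\ge2$, $R\ge C$ and $k^{1/d}R\le cN$. There are integers $B\ge ck$ and $2\le m\le R$ with
$$\log m\ge c\log\log R,\qquad\text{and also}\quad\log m\ge c\log\min(k,R)\ \text{ if }d\ge3,$$
such that a $(B,m,\epsilon)$-family exists for every $0<\epsilon\le c(k^{1/d}R)^{-2-d/2}$. Moreover, $|f_\omega|\le1/2$ on $\Omega$, and all $u_{b,i}$ vanish on $[0,\kappa]^d$.

**Proof of Theorem 3.1.** Since $\Theta_k$ is a cone, any family on the design can be rescaled. By (13), it gives the lower bound $c\sigma^2B\log m$. We use three constructions.

First, choose distinct $z_1,\dots,z_k\in P$. Consider the affine functions $\|x\|^2-\|x-z_b\|^2+\eta_b$, with small generic $\eta_b$. Every design point has a unique maximizer, and the $b$th cell $A_b$ contains $z_b$. Changing the intercepts by $\pm\epsilon|A_b|^{-1/2}$ gives a $(k,2,\epsilon)$-family for counting measure when $\epsilon$ is small. This proves the bound $c\sigma^2k$. It suffices when $k=1$ or $n/k\le C$, so assume otherwise.

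Second, for each vertex $z$ of the convex hull of $P$, some affine function equals one at $z$ and is nonpositive on the rest of $P$. If $v\ge2k$, form $k-1$ disjoint groups of $\lfloor v/k\rfloor$ vertices. Take the maximum of zero and one such function from each group. Together with the first bound, this gives $c\sigma^2k\log(e+v/k)$.

Third, apply Lemma 6.4 with $R=cNk^{-1/d}\asymp(n/k)^{1/d}$. This gives $c\sigma^2k\log\log(16n/k)$. For $d\ge3$, it also gives $c\sigma^2k\log\min(k,n/k)$.

For $d\le2$, these bounds imply the theorem. For $d\ge3$ and $k\ge\sqrt n$, they give $c\sigma^2k\log(en/k)$. For $d\ge3$ and $k<\sqrt n$, use
$$k+v+\log n\le k(1+v/k)\{1+2\log(n/k)\}.\qquad∎$$

**Proof of Theorems 4.1 and 4.2: lower bounds.** Choose $\beta>0$ with $(\gamma/d+\beta)(d+4)<1$. Apply Lemma 6.4 with Lebesgue measure and $R=n^\beta$. For large $n$ and $k\le n^\gamma$, the choice $\epsilon^2=c(\log m)/n$ is allowed, and $B\log m\ge cM^\circ(k)$. In regression, (13) holds with $\nu=Cn$. This proves Theorem 4.1.

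For densities, let $\Omega$ be a fixed simplex satisfying (1), and use $k-d-1\ge2$ pieces. The densities $p_\omega=e^{-f_\omega-c_\omega}1_\Omega$, where $c_\omega$ normalizes, belong to $\mathcal L_k$. Their logarithms are uniformly bounded on $\Omega$. Hence both $h^2(p_\omega,p_{\omega'})$ and the divergence are comparable to $\|\log p_\omega-\log p_{\omega'}\|^2$.

The normalizing constants satisfy
$$|c_\omega-c_{\omega'}|\le C\|f_\omega-f_{\omega'}\|,\qquad|c_\omega-c_{\omega'}|\le C\|\log p_\omega-\log p_{\omega'}\|.$$
The first inequality follows from boundedness. The second holds because $f_\omega=f_{\omega'}$ on $[0,\kappa]^d$. Thus $\|\log p_\omega-\log p_{\omega'}\|\asymp\|f_\omega-f_{\omega'}\|$, and (13) applies to Hellinger loss. Since $M^\circ(k-d-1)\asymp M^\circ(k)$, Theorem 4.2 follows. ∎

### 6.3 Proofs of auxiliary results

**Proof of Lemma 2.1.** Let $\Pi(m)$ be the largest possible number of vectors $(1\{f(x_i)>t_i\})_{i\le m}$ as $f$ ranges over $\mathcal F_k$. We first show that
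$$\Pi(m)\le(e+Gm/k)^{Ck}.\tag{14}$$
Sauer's lemma gives at most $(m+1)^{d+1}$ patterns for one affine function. This proves (14) when $d\ge3$.

For $d\le2$, we use the linear VC bound of Dobkin and Gunopulos [1995] and include a proof. Suppose that unions of $k$ open halfspaces shatter a finite set $V\subset\mathbb R^{d+1}$. Every point of $V$ can be cut off alone, so it is a vertex of the convex hull. The graph of this polytope is planar, and therefore has an independent set $I$ with $|I|\ge|V|/6$. The vertices in an open halfspace induce a connected subgraph. So at least $|I|$ halfspaces are needed to pick out exactly $I$. Hence $|V|\le6k$, and Sauer's lemma gives (14).

We may assume that $\mathcal U$ is finite. Next we round the coefficients; a similar rounding of blockwise errors appears in Chatterjee et al. [2018]. The integers $a_j=\lfloor kb_j(g)/(\Gamma\delta^2)\rfloor$ sum to at most $k$. Some subset $\mathcal V$, with $|\mathcal V|\ge|\mathcal U|/\binom{T+k}k$, therefore shares one vector $(a_j)$. Its members satisfy $|g-g^*|\le F$, where
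$$F^2=\frac{\Gamma\delta^2}k\sum_j(a_j+1)\psi_j,\qquad\|F\|^2\le\Gamma'\delta^2,\qquad\Gamma'=\Gamma(1+T/k).$$

Finally we use the sampling argument of Dudley [1978]. Assume $|\mathcal V|\ge2$. Draw $x$ with density $F^2/\|F\|^2$, and then draw $t$ uniformly from $[g^*(x)-F(x),g^*(x)+F(x)]$. For distinct $g,g'\in\mathcal V$, the probability that $t$ falls strictly between $g(x)$ and $g'(x)$ is
$$\frac{\int|g-g'|F\,d\mu}{2\|F\|^2}\ge\frac{\|g-g'\|^2}{4\|F\|^2}\ge\frac1{4\Gamma'}.$$
By a union bound, some $m=\lceil8\Gamma'\log|\mathcal V|\rceil$ draws separate all pairs. Applying $\Phi^{-1}$ to the separating thresholds gives $|\mathcal V|\le\Pi(m)$.

With $y=k^{-1}\log|\mathcal V|$, (14) now gives $y\le C\log(eG\Gamma')+C\log(1+y)$. Hence $y\le C\log(eG\Gamma')$. Adding $\log\binom{T+k}k\le k\log\{e(1+T/k)\}$ to $\log|\mathcal V|$ proves the lemma. ∎

**Proof of Lemma 6.1.** Consider the polytope
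$$\{(x,y):x\in H,\ f(x)\le y\le1+\max\nolimits_Hf\}.$$
It has at most $k+v^d+1$ facets, and hence at most $(k+v)^C$ vertices. For $d\le2$, it has at most $k+v+1$ facets, and at most twice as many vertices by Euler's formula.

Its lower faces project onto a subdivision of $H$ on whose cells $f$ is affine. Refine this subdivision to a triangulation without new vertices. A triangulation with $m$ vertices has at most $(m+1)^{d+1}$ faces, and at most $Cm$ faces if $d\le2$. ∎

**Proof of Lemma 6.2.** We claim that the positive values of an affine function $\lambda$ on $\mathbb Z^d\cap[-D,D]^d$, $D\ge1$, meet at most $C\log(2D)$ dyadic intervals.

Put $H=(d+2)!D^{d+1}$. Suppose that points $x_1,\dots,x_{d+2}$ satisfy $\lambda(x_1)>0$ and $\lambda(x_{i+1})>H\lambda(x_i)$. Take the first vector $(1,x_i)$ that lies in the span of its predecessors. By Cramer's rule, its coefficients have absolute value at most $(d+1)!D^{d+1}$. This gives $\lambda(x_i)\le H\lambda(x_{i-1})$, a contradiction.

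The positive values are therefore covered by $d+1$ intervals of the form $[s,Hs]$, which proves the claim. Taking $D=N$ for each inequality gives the first assertion.

Now let $d\le2$. If $Q$ is collinear, it is an arithmetic progression, and the claim applies with $D=|Q|$. Otherwise, choose noncollinear $x_0,x_1,x_2\in Q$. By Pick's theorem, every triangle with vertices in $Q$ has area at most $|Q|$. So the invertible affine map
$$x\mapsto\big(\det(x-x_0,x_1-x_0),\ \det(x-x_0,x_2-x_0)\big)$$
sends $Q$ into $\mathbb Z^2\cap[-2|Q|,2|Q|]^2$. Apply the claim in these coordinates. ∎

**Proof of Lemma 6.4.** It is enough to obtain $|f_\omega|\le C$, since the family can then be multiplied by a small constant.

If a convex set $A\subset\Omega$ contains $z+[-1/N,1/N]^d$, then $\mu(A)\asymp\operatorname{vol}(A)$. Indeed, the cubes of side $1/N$ centered at its grid points cover $z+\frac12(A-z)$ and lie in $z+2(A-z)$. The assumption $k^{1/d}R\le cN$ makes this comparison valid for all the caps and cubes used below.

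*Case 1: $k<2^{d+1}$.* Let $\lambda(x)=x_1-\min_{z\in\Omega}z_1$, and let $V(a)$ be the volume of the cap $\{x\in\Omega:\lambda(x)\le a\}$, where $0<a\le\kappa$. Contracting toward a point where $\lambda=0$ shows that $V(a/2)\ge2^{-d}V(a)$ and that the cap contains a cube of side $\kappa a$.

Some point of $\Omega$ has $\lambda\ge2\kappa$. For $t\le t'\le\kappa$, contraction toward this point maps the section $\{\lambda=t\}$ into $\{\lambda=t'\}$, with ratio at least $1/2$. Integrating over sections gives
$$V(a)\le C(a/a')V(a'),\qquad a\le a'\le\kappa.$$

For $a\in[\kappa/R,\kappa]$, the hinge $(a-\lambda)_+$ has squared norm of order $a^2V(a)$. Two hinges with $a<a'$ therefore have normalized inner product at most $C\sqrt{V(a)/V(a')}\le C\sqrt{a/a'}$.

Take $m\asymp\log R$ values of $a$ in a geometric progression with a large constant ratio, and scale the hinges to norm $\epsilon$. They are bounded by $C\epsilon R^{d/2}\le C$ and vanish on $[0,\kappa]^d$. They form the required family with $B=1$ and $f_0=0$.

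*Case 2: $k\ge2^{d+1}$.* We glue together small copies of a template. A *template* consists of $g\in\mathcal F_{k_1}$ and affine functions $\ell_{a,i}$, for $a\in[k_2]$ and $i\in[m]$, with these properties:

- all affine coefficients are bounded by a constant $C_1$;
- the *bumps* $(\ell_{a,i}-g)_+$ vanish outside $\{\|y\|\le C_1\}$;
- bumps with different $a$ are never positive at the same point.

Let $J=\lfloor k/(k_1+k_2)\rfloor$. Given a large constant $C_2$, take $w=cJ^{-1/d}$ small enough that we can choose $z_1,\dots,z_J\in[-\kappa,0]^d$ at distance at least $C_2w$ from one another and from the boundary of that cube. For any function $\phi$, define
$$\phi^{(j)}(x)=\|x\|^2+w^2\{\phi(y^{(j)})-\|y^{(j)}\|^2\},\qquad y^{(j)}=(x-z_j)/w.$$
The quadratic terms cancel. So this operation preserves affine functions, keeps their coefficients bounded, and commutes with maxima.

Put $f_0=\max_jg^{(j)}$. The function $g(y)-\|y\|^2$ is bounded below on $\{\|y\|\le C_1\}$ and tends to $-\infty$ at infinity, both uniformly over templates. Hence, for large $C_2$, we have $f_0=g^{(j)}$ on $\{\|y^{(j)}\|\le C_1\}$. It follows that, for all $x$,
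$$(\ell_{a,i}^{(j)}-f_0)_+(x)=w^2(\ell_{a,i}-g)_+(y^{(j)}).$$

For each pair $(j,a)$, add one function $\ell^{(j)}_{a,i}$ to the maximum defining $f_0$. The result has at most $k$ pieces and equals $f_0$ plus the chosen bumps. Thus $B=Jk_2$. Both templates below have an amplitude parameter, which we tune separately for each copied bump to make its norm $\epsilon$.

*The corner template.* Take $k_1=d+1$, $k_2=1$, and
$$g(y)=\max(0,-y_1,\dots,-y_d),\qquad\ell_\rho(y)=s\Big(\rho-\sum_ly_l\Big),$$
where $1/R\le\rho\le1$ and $0\le s\le1/(2d)$. Then $\ell_\rho-g\le s\rho-g/2$.

Where the bump is positive, we have $g<\rho/d$ and $\sum_ly_l<\rho$. The bump is therefore supported in $[-2\rho,2\rho]^d$. It is at most $s\rho$ everywhere, and at least $s\rho/2$ on $[0,\rho/(2d)]^d$.

A copied bump thus has norm of order $sw^2\rho(w\rho)^{d/2}$. By continuity in $s$, this norm can take any value $\epsilon$ in the stated range. Bumps in the same copy with $\rho<\rho'$ have normalized inner product at most $C(\rho/\rho')^{d/2}$, whatever their amplitudes. A geometric progression of values of $\rho$ gives $m\asymp\log R$, with $B\ge ck$.

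*The grid template, for $d\ge3$.* This is a variant of the product of two polygons, which has quadratically many vertices. Let $m=\lfloor\min(2^{-d}k,\sqrt R)\rfloor\ge2$, and define
$$\phi(t)=\max_{0\le i\le m}\Big\{\frac{(2i+1)t}m-\frac{i(i+1)}{m^2}\Big\},\qquad T_a(t)=\frac{2at}m-\frac{a^2}{m^2},\quad a\in[m].$$
These are built from chords and tangents of $t^2$. We have $\phi(a/m)=T_a(a/m)$, and the pieces $i=a-1$ and $i=a$ show that
$$\phi(t)-T_a(t)\ge|t-a/m|/m.$$

Take
$$g(y)=\max\{2\phi(y_1)+y_3,\ 2\phi(y_2)-y_3\}+\sum_{l>3}|y_l|,\qquad\ell_{a,i}(y)=T_a(y_1)+T_i(y_2)+s,$$
where $a,i\in[m]$ and $0\le s\le1/(2m^2)$. Here $k_1=2^{d-2}(m+1)$ and $k_2=m$. Thus $k_1+k_2\le2^dm\le k$, and $B\ge ck$.

The maximum in the definition of $g$ equals $\phi(y_1)+\phi(y_2)+|y_3+\phi(y_1)-\phi(y_2)|$. Therefore
$$\ell_{a,i}(y)-g(y)\le s-\frac{|y_1-a/m|+|y_2-i/m|}m-|y_3+\phi(y_1)-\phi(y_2)|-\sum_{l>3}|y_l|.$$
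So the $m^2$ bumps are positive on pairwise disjoint subsets of a fixed bounded set.

Each bump is $C$-Lipschitz and equals $s$ at the point
$$\big(a/m,\ i/m,\ (i^2-a^2)/m^2,\ 0,\dots,0\big).$$
For $s=1/(2m^2)$, it is at least $s/2$ on a cube of side $c/m^2$. Since $m^2\le R$, its copy then has norm at least
$$cw^{2+d/2}m^{-2-d}\ge c(k^{1/d}R)^{-2-d/2}.$$
For $s=0$ the bump vanishes. By continuity, every required $\epsilon$ is attained.

This template gives $\log m\ge c\log\min(k,R)$. For $d\ge3$, use whichever template has the larger $m$. ∎
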